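\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage{paralist}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=blue,citecolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\At}{\tilde{A}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\sel}{sel}

\title{Simulation of Graph Algorithms with Five-Layer Looped Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Back de Luca and Fountoulakis proved that a looped transformer of constant width, whose attention heads can be multiplied by the adjacency matrix, simulates Dijkstra's algorithm. Their network has 17 layers and 3 heads, and it interleaves the algorithm with a sequential search for the minimum. We give a short, self-contained proof of their theorem in the same architecture. It uses five layers with one head each and only two attention patterns, a minimum and a sign test. One pass through the network is one iteration of the algorithm, and the simulation is exact for arbitrary positive edge weights, including ties. Changing one layer gives Breadth-First Search, Depth-First Search and a single network for all three algorithms. Changing two gives Kosaraju's algorithm for strongly connected components.
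\end{abstract}

\section{Introduction}

A basic question in neural algorithmic reasoning is whether a network with a fixed number of parameters can execute an algorithm on inputs of many sizes. For graph algorithms, \citet{bdlf24} answered it with a looped transformer that accesses the adjacency matrix through its attention heads. Their main theorem is a constant-width simulation of Dijkstra's algorithm. They prove companion theorems for Breadth-First Search (BFS), Depth-First Search (DFS) and Kosaraju's algorithm for strongly connected components (SCC).

Much of their proof comes from one design choice: the next node is found by a scan that inspects one node per pass. The scan takes seven layers. It needs a pointer that rotates through circular positional encodings, routines that read and write at the pointer, a reset, and its own termination test. The rest of the algorithm must be disabled while the scan runs.

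In this work, we remove the scan. A hardmax head finds the minimum of a column at once. The obstacle is that hardmax averages over ties, so it does not find a \emph{node} that attains the minimum. No fixed perturbation breaks the ties correctly, because distinct path lengths can be arbitrarily close. We overcome this with a second head, which tests the sign of a real number exactly. The same head also reads a row of the adjacency matrix and decides which edges to relax, so no other attention pattern is needed.

\vspace{1em}
\textbf{Our contributions:} Table~\ref{tab:compare} compares the two sets of constructions.
\begin{compactenum}
\item We prove the simulation theorem for Dijkstra's algorithm with a five-line program, one line per layer. It has no inner loop, circular encodings, comparison tolerance, rescaling of edges or termination routine.
\item We obtain the theorems for BFS, DFS and SCC, and the multitask model, by editing at most two lines of this program.
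\end{compactenum}

\begin{table}[h]
\centering
\caption{Layers\,/\,heads of each network, and passes for Dijkstra's algorithm on $n$ nodes.}
\label{tab:compare}
\begin{tabular}{lcccccc}
\toprule
 & Dijkstra & BFS & DFS & SCC & Multitask & Passes\\
\midrule
\citet{bdlf24} & 17\,/\,3 & 17\,/\,3 & 15\,/\,3 & 22\,/\,4 & 19\,/\,3 & $\Theta(n^2)$\\
This work & 5\,/\,1 & 5\,/\,1 & 5\,/\,1 & 5\,/\,1 & 5\,/\,1 & $n+1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

\textbf{Empirical:} \citet{velickovic20} train networks to imitate the individual steps of graph algorithms. \citet{rodionov24} do so with hard attention and discrete states. Our results concern explicit weights and make no claim about training.

\textbf{Theoretical:} The architecture and the statements that we reprove are due to \citet{bdlf24}, who build on the looped transformers and scratchpads of \citet{giannou23}. We also take from \citet{bdlf24} the finite substitute for infinity, the emulation of queues and stacks by increasing and decreasing priorities, and the use of priorities to record finishing times. \citet{huang25} extend their toolkit to hypergraphs, keeping the circular encodings and the pointer routines.

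The closest later work is \citet{dutta26}, who already use attention to select the nearest unvisited node in one step. They simulate Dijkstra's algorithm with a two-layer, one-head chain-of-thought decoder. In their model, attention breaks ties by definition, bilinear maps are allowed, and a token carries the whole distance vector. \citet{ma26} give a two-layer construction for DFS whose embedding dimension is linear in the number of nodes. Neither result gives the theorems considered here, which require constant width, averaging hardmax and ReLU layers.

Our elementary components also have precedents. ReLU formulas for minima and conditionals are standard, see \citet{yang25}. Writing a transformer as a short program, and extracting information from the attention weight of a distinguished first token, both appear in \citet{weiss21}. Our contribution is the reduction of the whole simulation to two attention patterns.

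\section{Preliminaries}

A graph on the nodes $1,\dots,n$, with $n\ge1$, is given by a nonnegative matrix $A\in\R^{n\times n}$. There is an edge from $i$ to $j$, of weight $A_{ij}$, exactly when $A_{ij}>0$. Graphs may be directed or disconnected. A graph is unweighted if all entries of $A$ are $0$ or $1$, and its diameter is its largest finite distance. We obtain $\At$ from $A$ by adding a zero row and a zero column, both with index $0$. We write $e_0,\dots,e_n$ for the standard basis of $\R^{n+1}$, $\phi(x)=\max(x,0)$ for the ReLU, and $[P]\in\{0,1\}$ for the truth value of $P$. Scalar operations act on columns entrywise.

\begin{definition}[Simulation, \citealp{bdlf24}]
Let $g_e$ encode the states of an algorithm as matrices, and let $g_d$ decode them. A network $h_T$ simulates the algorithm if every step $h_F$ satisfies $h_F=g_d\circ h_T\circ g_e$.
\end{definition}

Here $g_e$ places the variables of the algorithm in columns and $g_d$ reads those columns. Our networks satisfy $h_T\circ g_e=g_e\circ h_F$, so nothing is re-encoded between steps. As in the original proofs, arithmetic is exact.

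\section{The Architecture}

We use the layer of \citet{bdlf24} without modification. Its input is a matrix $X\in\R^{(n+1)\times d}$ with rows $0,\dots,n$, where $d$ is the width. An attention head computes
\begin{equation}
\label{eq:head}
\psi(X)=B\,\sigma\!\left(XW_QW_K^\top X^\top\right)XW_V,\qquad B\in\{I,\At,\At^\top\}.
\end{equation}
The hardmax $\sigma$ replaces each row by the uniform distribution on its maximal entries. A layer is
\begin{equation}
\label{eq:layer}
f(X)=f_{\mathrm{mlp}}\Big(X+\sum_{\text{heads }\psi}\psi(X)\Big),\qquad
f_{\mathrm{mlp}}(X)=X+\phi(\phi(\phi(XW_1)W_2)W_3)W_4,
\end{equation}
with $W_V,W_1,\dots,W_4\in\R^{d\times d}$.\footnote{The original constructions use four MLP matrices, as here. Any further hidden layer can be set to the identity.} The network $h_T$ is a composition of layers, and one application of it is a \emph{pass}. The loop repeats $X\gets h_T(X)$ while a designated entry of row $0$ is zero.

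\section{Simulation Details}
\label{sec:details}

This section describes the input and all the subroutines that we use. Fix an integer bound $N\ge1$ on the number of nodes and a bound $D>0$ on the diameter, and set
\[
M=\lceil D\rceil+4N.
\]
For statements about unweighted graphs alone, take $D=1$; they assume nothing about the diameter.

\subsection{Input matrix}
\label{sec:input}

Three columns of $X$ never change: the all-ones column, which supplies constants, the column $e_0$, and the index column $\id=(0,1,\dots,n)^\top$. The original input carries the same information in its two bias columns and its list of integer indices. The \emph{state columns} are a priority $p$, a predecessor or label $\pi$, and a visit count $v$. The later constructions add two more. Initially $\pi=\id$ and $v=0$. The remaining columns form a scratchpad, which is zero between passes.

Row $0$ acts as a \emph{sentinel}: an isolated node with priority $p_0=M$. The termination entry is $v_0$. Thus the loop stops when the sentinel is visited.

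\subsection{Assignments}

An \emph{expression of depth $0$} is a linear combination of columns of $X$. An \emph{expression of depth $j+1$} is a linear combination of terms $\phi(x)$ with $x$ of depth $j$. Since $x=\phi(x)-\phi(-x)$, an expression of depth $j$ also has depth $j+1$.

\begin{lemma}
\label{lem:assign}
Any fixed list of simultaneous assignments of expressions of depth at most $3$ to columns is performed by $f_{\mathrm{mlp}}$, with a width that does not depend on $n$.
\end{lemma}
\begin{proof}
For each assigned column, the new value minus the old value has depth $3$. Give each ReLU at level $j$ of these expressions its own unit in hidden layer $j$, padding $X$ with zero columns until there are enough units. Then $W_4$ outputs the differences, and the residual connection adds the old values.
\end{proof}

Each of $|x|=\phi(x)+\phi(-x)$, $\min(x,y)=x-\phi(x-y)$ and
\[
\sel(c,x,y)=y+\phi(x-y+2Mc)-\phi(x-y-2Mc)-2Mc
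\]
adds one to the depth of its arguments. The last is a conditional selection. By substitution,
\begin{equation}
\label{eq:sel}
\sel(0,x,y)=y\quad\text{for all }x,y,\qquad\quad \sel(1,x,y)=x\quad\text{if }|x-y|\le 2M.
\end{equation}

We write a layer as one line, consisting of a head followed by assignments. The query, key and value of the head are single expressions of depth $0$, whose coefficients are the entries of $W_Q$, $W_K$ and $W_V$. The head writes its output to a scratchpad column $h$. The assignments are read from left to right, and substituting earlier ones into later ones makes them simultaneous. Every layer also assigns $h\gets0$, and the last layer assigns zero to the whole scratchpad. We leave these resets implicit.

\subsection{Less-than}

Let $\Pos(z)$ be the output of the head with $B=I$, query $z$, key $e_0$ and value $e_0$.

\begin{lemma}
\label{lem:pos}
Entry $i$ of $\Pos(z)$ is $1$ if $z_i>0$, is $\frac1{n+1}$ if $z_i=0$, and is $0$ if $z_i<0$. Consequently, $\phi(2\Pos(z)-1)=[z>0]$.
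\end{lemma}
\begin{proof}
Row $i$ of the score matrix is $(z_i,0,\dots,0)$, and the output is the weight that hardmax gives to the first of these entries. The second claim follows from $\frac1{n+1}\le\frac12$.
\end{proof}

This comparison needs no gap between unequal numbers.\footnote{The ReLU comparison of \citet{bdlf24} needs a gap, which they seek by dividing all weights by the smallest one. That step does not suffice in general: in a triangle with weights $1$, $1$ and $2+\theta$, two paths differ by an arbitrarily small rational $\theta$. Lemma~\ref{lem:pos} covers such graphs too.}

\subsection{Read row from $A$}

If $s=e_u$, then $2s-1$ is positive in row $u$ and negative elsewhere, so $\Pos(2s-1)=e_u$. The same head with $B=\At^\top$ therefore returns the weights of the edges leaving $u$:
\begin{equation}
\label{eq:read}
\big(\At^\top\Pos(2s-1)\big)_i=\At_{ui}.
\end{equation}

\subsection{Visit the minimum}

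Let $\Min(x)$ be the output of the head with $B=I$, query $1$, key $-x$ and value $x$. Every row averages $x$ over the rows where $x$ is smallest, so every entry of $\Min(x)$ equals $\min_jx_j$. For a linear combination $x$ of state columns, all our networks begin with these three layers:
\[
\begin{array}{lll}
\text{(L1)} & h=\Min(x): & m\gets h\\[2pt]
\text{(L2)} & h=\Pos(x-m): & y\gets\id+M\,\phi(2h-1)\\[2pt]
\text{(L3)} & h=\Min(y): & u\gets h,\quad s\gets\phi(1-|\id-u|),\quad v\gets v+s.
\end{array}
\]
The assignments have depth at most $2$. The columns $m$ and $u$ have all their entries equal, and we identify such a column with its value.

\begin{lemma}
\label{lem:visit}
After \textup{(L1)--(L3)}, $u$ is the least index that minimizes the incoming column $x$, $m$ is the minimum, $s=e_u$, and $v_u$ has increased by one. Suppose moreover that $x=p+2Mv$, where $v$ has entries in $\{0,1\}$, $p\ge-M$, $p_0=M$ and $v_0=0$. Then $u$ is the previously unvisited row with lexicographically least $(p_u,u)$, and $m=p_u$.
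\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pos}, $y_i=i$ if $x_i=m$, and $y_i=i+M>n$ otherwise. Hence $\min_iy_i$ is the least minimizer of $x$. Indices are integers, so $s=e_u$. For the second claim, a visited row has $x_i\ge M=x_0$, so it loses to row $0$. An unvisited row has $x_i=p_i$.
\end{proof}

\section{Theoretical analysis}

\subsection{Parameters}

Theorem 6.1 of \citet{bdlf24} asserts a simulation of Dijkstra's algorithm with 17 layers, 3 heads and width $O(1)$, for rational weights, up to $O(\hat\delta^{-1})$ nodes and diameter $O(\Omega\varepsilon)$. Here $\hat\delta$ is the angle between positional encodings, $\Omega$ bounds the values in a conditional selection, and $\varepsilon$ is the comparison tolerance. Their Theorems 6.2--6.4 treat unweighted graphs with up to $\min(O(\hat\delta^{-1}),O(\Omega))$ nodes.

Our statements hold for every $N$ and $D$. These enter the weights only through $M$, which plays the role of $\Omega$, and the width is an absolute constant. To recover the original statements, let $N$ be their bound on the number of nodes and let $D$ exceed their bound on the diameter. Their exact counts of layers and heads are reached by adding layers and heads with zero weights. Even if every layer must offer the same types of head, we need only two types, or three for SCC.

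\subsection{Results on simulation of graph algorithms}

We begin with the main theorem and then turn to unweighted graphs and multitasking. All algorithms break ties by node index. Appendix~\ref{sec:proofs} contains the full proofs.

\begin{theorem}
\label{thm:dijkstra}
For all $N$ and $D$, a looped transformer with 5 layers of the form \eqref{eq:layer}, one head per layer and width $O(1)$ simulates Dijkstra's algorithm on every graph with positive real edge weights, at most $N$ nodes and diameter less than $D$. It halts after $n+1$ passes.
\end{theorem}

\emph{Proof Overview:} The priorities are the tentative distances, so (L1)--(L3) visit the nearest unvisited node $u$. The edge to $i$ exists and improves $p_i$ exactly when $\min(\At_{ui},\,p_i-p_u-\At_{ui})>0$. The fourth layer reads row $u$ and forms this number. The fifth tests its sign and updates $p$ and $\pi$. When no node is left, the sentinel is visited.

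\begin{theorem}
\label{thm:search}
For every $N$, each of BFS and DFS is simulated on all unweighted graphs with at most $N$ nodes by a looped transformer with 5 layers of the form \eqref{eq:layer}, one head per layer and width $O(1)$. It halts within $n+1$ passes.
\end{theorem}

\begin{theorem}
\label{thm:scc}
For every $N$, Kosaraju's algorithm is simulated on all unweighted graphs with at most $N$ nodes by a looped transformer with 5 layers of the form \eqref{eq:layer}, one head per layer and width $O(1)$. It halts after $3n+1$ passes.
\end{theorem}

\emph{Proof Overview:} In pass $t$, offering the neighbors of $u$ the priority $t$ gives a queue, and offering $-t$ gives a stack. For SCC, each node is visited three times: when the first search discovers it, when that search finishes it, and when the second search discovers it. A node finished in pass $t$ receives priority $M-t$. This puts it behind all unfinished nodes and ahead of those finished earlier. The second search therefore starts by itself, with its roots in the required order.

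\begin{remark}
\label{rem:multi}
One network with 5 layers, one head per layer and width $O(1)$ satisfies Theorems~\ref{thm:dijkstra} and~\ref{thm:search} simultaneously. The input determines which algorithm it runs.
\end{remark}

\section{Conclusion and Future Work}

A minimum and a sign test are the only attention patterns needed for the graph simulations of \citet{bdlf24}. We have not revisited their separate remark on Turing completeness. Our exact comparison relies on the discontinuity of hardmax, and we make no claim for softmax. It would be interesting to determine the least depth that suffices for arbitrary real weights at constant width.

\appendix
\section{Proofs of Theorems}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:dijkstra}}
\label{sec:dijkstra}

\textbf{Implementation overview:} The algorithm sets $p=0$ at the start node and $p=D$ at the other nodes. One iteration visits the unvisited node $u$ with least $(p_u,u)$. Then, for each edge $u\to i$ with $p_u+A_{ui}<p_i$, it sets $p_i\gets p_u+A_{ui}$ and $\pi_i\gets u$.

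With $\infty$ in place of $D$, this computes the distances from the start node and a shortest-path tree \citep{dijkstra59,clrs}. Starting from $D$ amounts to adding an edge of weight $D$ from the start node to every other node. All finite distances are less than $D$, so no added edge lies on a shortest path to a reachable node. Reachable nodes therefore get correct distances and predecessors, and the others keep $p_i=D$ and $\pi_i=i$.

\textbf{Specifications of the architecture:} Use (L1)--(L3) with $x=p+2Mv$, followed by
\[
\begin{array}{lll}
\text{(L4)} & h=\At^\top\Pos(2s-1): & r\gets m+h,\quad z\gets\min(h,\,p-r)\\[2pt]
\text{(L5)} & h=\Pos(z): & c\gets\phi(2h-1),\quad p\gets\sel(c,r,p),\quad \pi\gets\sel(c,u,\pi).
\end{array}
\]
The assignments have depth at most $2$, so Lemma~\ref{lem:assign} gives five layers of constant width.

\textbf{Correctness:} Suppose that $X$ encodes a state of the algorithm with an unvisited node. All nodes have priorities in $[0,D]$, below that of the sentinel. By Lemma~\ref{lem:visit}, the first three layers visit the same node $u$ as the algorithm, and $m=p_u$. By \eqref{eq:read}, $r_i=p_u+\At_{ui}$. By Lemma~\ref{lem:pos},
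\[
c_i=[z_i>0]=[\,\At_{ui}>0\text{ and }p_u+\At_{ui}<p_i\,].
\]
If $c_i=0$, then $p_i$ and $\pi_i$ are unchanged by \eqref{eq:sel}, however large $r_i$ is. This includes row $0$. If $c_i=1$, then $0\le r_i<p_i\le D$ and $|u-\pi_i|\le N$, so \eqref{eq:sel} gives $p_i\gets r_i$ and $\pi_i\gets u$. The pass thus produces the encoding of the next state.

After $n$ passes, only the sentinel is unvisited. Pass $n+1$ sets $v_0=1$. Row $0$ of $\At$ is zero, so $c=0$ and the output is unchanged. The loop then stops. \qed

\subsection{Proof of Theorem~\ref{thm:search} and Remark~\ref{rem:multi}}

\textbf{Implementation overview:} We first check that decreasing priorities reproduce recursive DFS. We use two immediate properties of the recursion. The discovered but unfinished nodes lie on the stack in order of discovery, and a finished node has no undiscovered out-neighbor.

\begin{lemma}
\label{lem:dfs}
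Give the nodes nonnegative initial priorities. At increasing times $t>0$, visit the unvisited node $u$ with least $(p_u,u)$, and set $p_i\gets-t$ and $\pi_i\gets u$ for its unvisited out-neighbors $i$. This yields the discovery order and the parents of the DFS that scans neighbors by index and tries roots by initial priority, then index. A node is a root exactly when its priority is nonnegative at its visit.
\end{lemma}
\begin{proof}
Suppose that the two agree so far. Let $w$ be the most recently discovered node that has an undiscovered out-neighbor. By the two properties, DFS next discovers the least such neighbor, with parent $w$. If there is no such $w$, it takes the next root. In the procedure, an unvisited node has priority $-t$, where $t$ is the time of the latest visit to one of its in-neighbors, and $\pi$ records that in-neighbor. If there was no such visit, it has its initial priority. The procedure therefore makes the same choice.
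\end{proof}

\textbf{Specifications of the architecture:} Add two state columns, each with all entries equal: a mode $\eta\in\{0,1,-1\}$ and a clock $\tau$, initially $0$. In the network of Appendix~\ref{sec:dijkstra}, keep the head of (L4) and replace its assignments by
\[
\tau\gets\tau+\eta,\qquad r\gets\sel(|\eta|,\,\tau,\,m+h),\qquad z\gets\min\big(\min(h,1-v),\,p-r\big).
\]
These have depths $0$, $2$ and $3$. The start node has initial priority $0$. The other nodes have initial priority $M$ if $\eta=1$, and $D$ otherwise.

\textbf{Correctness:} Inductively, priorities lie in $[-M,M]$, so Lemma~\ref{lem:visit} applies and every pass visits a new row. The pass number $t$ is thus at most $n+1<M$. If $\eta=0$, then $r=m+h$ by \eqref{eq:sel}. If $\eta=\pm1$, the graph is unweighted and $|\tau-m-h|\le M+N+2\le2M$, so $r=\eta t$. In either case, (L5) sets $p_i\gets r_i$ and $\pi_i\gets u$ exactly for the unvisited out-neighbors $i$ of $u$ with $r_i<p_i$. For these nodes $-M\le r_i<p_i\le M$, which justifies the use of \eqref{eq:sel} and preserves the bound on priorities.

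For $\eta=0$, this is Dijkstra's algorithm, since that algorithm never improves a visited node.

For $\eta=1$, an undiscovered node has priority $M>t$, and a node discovered earlier has priority less than $t$. So exactly the undiscovered out-neighbors of $u$ are updated, and each receives the current time. The order of $(p_i,i)$ on the discovered but unvisited nodes is therefore the order of the BFS queue. When the queue is empty, all unvisited rows have priority $M$, and the sentinel wins the tie.

For $\eta=-1$, the value $-t$ is below all current priorities, so every unvisited out-neighbor is updated. This is DFS by Lemma~\ref{lem:dfs}. The sentinel is visited last because $D<M$. \qed

\subsection{Proof of Theorem~\ref{thm:scc}}

\textbf{Implementation overview:} Kosaraju's algorithm runs a DFS on the graph. It then runs a DFS on the reversed graph, trying roots in decreasing order of their finishing times in the first search. The trees of the second search are the strongly connected components \citep{sharir81,clrs}. We store in $\pi_i$ the root of the tree that contains $i$.

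\textbf{Specifications of the architecture:} Add to the input of Section~\ref{sec:input} two state columns with all entries equal: a clock $t$ and a current root $\lambda$, both initially $0$. The start node has priority $0$ and the other nodes have priority $1$. Use (L1)--(L3) with $x=p$, followed by
\[
\begin{array}{lll}
\text{(K4)} & h=\At^\top\Pos(2s-1): & t\gets t+1,\quad p\gets\sel([h=1,v=0],\,-t,\,p),\\[2pt]
 & & p\gets\sel([s=1,v=2],\,M-t,\,p),\quad \lambda\gets\sel([m\ge0],\,u,\,\lambda)\\[5pt]
\text{(K5)} & h=\At\Pos(2s+2v-7): & p\gets\sel([h=1,v=2],\,-t,\,p),\\[2pt]
 & & p\gets\sel([s=1,v=3],\,M,\,p),\quad \pi\gets\sel(s,\lambda,\pi).
\end{array}
\]
After its third visit, a node keeps priority $M$ and always loses to the sentinel. Inductively, then, $v\le3$, $t\le3n+1\le M$, and all state entries are integers in $[-M,M]$. Hence \eqref{eq:sel} applies throughout, and $[m\ge0]=\phi(m+1)-\phi(m)$. Every other bracket is a function of the integer $8h+4s+v\in\{0,\dots,15\}$, so it has depth $1$ by piecewise linear interpolation. All assignments therefore have depth at most $3$.

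The query $2s+2v-7$ is positive where $s=1$ and $v=3$, and negative elsewhere. So the head of (K5) marks the in-neighbors of $u$ on the third visit to $u$, and returns zero otherwise.

\textbf{Correctness of the first search:} We claim that passes $1,\dots,2n$ follow the $2n$ events of DFS, with a first visit for each discovery and a second visit for each finish. Assume this before pass $t\le2n$. Then (K5) has not yet changed a priority. Unfinished nodes have priority at most $1$, and all other rows have priority at least $M-2n>1$, so an unfinished node is visited next. Moreover, the priority of an unfinished node has changed only when it was undiscovered and one of its in-neighbors was being discovered.

If the stack is empty, no undiscovered node has a discovered in-neighbor. All undiscovered nodes then have their initial priorities, and the pass visits the next root.

Otherwise, let $w$ be the top of the stack. Suppose that it was discovered in pass $t'$, and let $S$ be the set of its out-neighbors that were undiscovered after that pass. At that point the nodes of $S$ had priority $-t'$, below all others. The node $w$, having just been selected, came next in the order of $(p_i,i)$. Every node discovered after $w$ is now finished. Any node whose priority it lowered has thus been discovered, also after $w$, and is finished too. Consequently, no unfinished node has changed priority since pass $t'$, and each node of $S$ is either undiscovered or finished. Pass $t$ therefore visits the least undiscovered node of $S$ if there is one, and $w$ otherwise. This is the next event of DFS.

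\textbf{Correctness of the second search:} After pass $2n$, each node $i$ has $v_i=2$ and priority $M-f_i\in[0,M)$, where $f_i$ is its finishing time. From now on (K4) changes no priority. Each pass visits the node $u$ with $v_u=2$ and least $(p_u,u)$, and (K5) gives priority $-t$ to its in-neighbors with $v=2$. By Lemma~\ref{lem:dfs}, with $v=2$ meaning unvisited, this is DFS on the reversed graph with roots tried in decreasing order of $f_i$. By the same lemma, $m\ge0$ exactly when $u$ is a root. So $\lambda$ is the root of the current tree, and the last visit to $u$ writes it to $\pi_u$. After pass $3n$ all priorities equal $M$. Pass $3n+1$ visits the sentinel, changes no node's label, and stops the loop. \qed

\end{document}
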